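# The Cost in Fill of a Safe Column Ordering in the Method of Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of weighting calls for a column ordering that keeps the triangular factor sparse and, apart from row scaling, well conditioned. We show that for problems with $n$ unknowns, fixed bandwidth $w\ge3$ and condition parameter $\kappa\ge6$, the second requirement costs $\Theta(n\min\{n,\kappa\log\mu\})$ nonzeros in the worst case. Here $\mu$ is the weight, and the growth tolerated in the factor lies between $(36w\kappa^2)^{3w+7}$ and $\sqrt\mu$. An ordering that attains the upper bound can be found in polynomial time, and it gives a solver whose backward error bound does not grow with $\mu$.

## 1. Introduction

Let $A\in R^{m\times n}$ and $B\in R^{p\times n}$. The method of weighting approximates the solution of

$$\text{(LSE)}\qquad \min_{Bx=d}\|Ax-b\|$$

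by the solution $x(\mu)$ of

$$\min_x\left\|C(\mu)x-\begin{pmatrix}\mu d\\ b\end{pmatrix}\right\|,\qquad C(\mu)=\begin{pmatrix}\mu B\\ A\end{pmatrix},\qquad \mu\ge1. \tag{1.1}$$

Norms are 2-norms and logarithms are natural. For $\kappa\ge2$, we call the pair $(A,B)$ *$\kappa$-conditioned* if

$$\|A\|\le1,\qquad \|B\|\le1,\qquad \sigma_p(B)\ge\frac1\kappa,\qquad \sigma_n\begin{pmatrix}A\\B\end{pmatrix}\ge\frac1\kappa .$$

The pair has *bandwidth $w$* if the nonzeros of each row of $A$ and of $B$ lie within $w+1$ consecutive columns. Such problems arise in constrained spline fitting and in discretized optimal control.

To solve (1.1), one chooses a permutation $\Pi$ and computes $C(\mu)\Pi=QR$. Van Loan [14] showed by example that the accuracy at large weights depends on the order of the rows and columns, and noted that sparsity makes its own demands on the ordering. This led him to extrapolation and iterative improvement with smaller weights; see also [15, 1].

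Stability analyses for large weights rely on column pivoting [10, 2] or on a well conditioned leading $p\times p$ block of $B$ [13]. They do not control fill. Sparse codes fix $\Pi$ from the nonzero pattern [5], and heuristic compromises between the two aims are studied in [12]. We have not found the underlying question in the literature: *how many nonzeros must $R$ have if the column ordering is to be safe?*

We measure safety by the *growth*

$$\gamma(\Pi,\mu)=\max_{1\le k<n}\|R_{11}^{-1}R_{12}\|,\qquad R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\quad R_{11}\in R^{k\times k}.$$

The matrix $R_{11}^{-1}R_{12}$ is familiar from rank-revealing factorizations [6], and $\gamma$ governs the effect of rounding the entries of $R$. Every ordering has $\gamma\le\sqrt2\,\kappa\mu$. A safe one should have growth far below $\mu$.

Let $F(n,w,\kappa,\mu,\tau)$ be the least number such that every $\kappa$-conditioned pair with $n$ columns and bandwidth $w$ has an ordering with $\gamma(\Pi,\mu)\le\tau$ and $\operatorname{nnz}(R)\le F$. We prove that

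$$\frac{n}{240}\min\{n,\kappa\log\mu\}\;\le\;F(n,w,\kappa,\mu,\tau)\;\le\;40w^2\,n\min\{n,\kappa\log\mu\} \tag{1.2}$$

whenever

$$n\ge3,\qquad w\ge3,\qquad \kappa\ge6,\qquad (36w\kappa^2)^{3w+7}\le\tau\le\sqrt\mu. \tag{1.3}$$

The natural ordering gives at most $(w+1)n$ nonzeros. For fixed $w$, safety therefore multiplies the worst-case storage by a factor of order $\kappa\log\mu$, until $R$ becomes dense. The lower limit on $\tau$ in (1.3) is very large, so the upper bound is an asymptotic statement. The lower bounds that we prove have modest constants and need no such limit.

Section 2 relates $\gamma$ to the singular values of the leading column blocks of $B\Pi$. Section 3 gives the lower bounds, and Section 4 constructs an ordering that matches them. Section 5 analyzes the rounding errors made when (1.1) is solved with that ordering. Section 6 lists some open questions.

## 2. A Singular Value Analysis of the Growth

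We first explain what $\gamma$ measures. The error of back substitution is bounded in terms of Skeel's condition number $\|\,|R^{-1}||R|\,\|$, which is unaffected by row scaling [7, Chapter 8].

**Lemma 2.1**

*We have $\gamma\le\|\,|R^{-1}||R|\,\|\le2n(1+\gamma)$. Moreover, there are data $b=Ax$, $d=Bx$ with $x\ne0$ for which relative changes of size at most $\varepsilon$ in the entries of $R$ change the solution of the triangular system by $\varepsilon\gamma\|x\|$.*

**Proof**

Number the columns so that $\Pi=I$, and put

$$P_k=R^{-1}\begin{pmatrix}I_k&0\\0&0\end{pmatrix}R=\begin{pmatrix}I_k&R_{11}^{-1}R_{12}\\0&0\end{pmatrix}.$$

Then $P_k-P_{k-1}=(R^{-1}e_k)(e_k^TR)$, so $|R^{-1}||R|=\sum_k|P_k-P_{k-1}|$. This sum dominates every $|P_k|$ entrywise. Each term has rank one and norm $\|P_k-P_{k-1}\|\le2(1+\gamma)$. The two inequalities follow.

For the last assertion, choose $k$ and $x=(0,x_2^T)^T$ with $\|R_{11}^{-1}R_{12}x_2\|=\gamma\|x_2\|$, and replace $R_{12}$ by $(1+\varepsilon)R_{12}$. □

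For a set $E$ of columns, let $A_E$ and $B_E$ be the corresponding submatrices. The next result shows that, up to powers of $\kappa$, the growth depends only on $B$.

**Theorem 2.2**

*Let $(A,B)$ be $\kappa$-conditioned, let $E$ consist of the first $k$ columns of the ordering, and put $\gamma_E=\|R_{11}^{-1}R_{12}\|$. Define*

$$\varphi_E=\max_s\frac{\mu^2s}{1+\mu^2s^2},$$

*where $s$ ranges over the singular values of $B_E$. Then*

$$\varphi_E/\kappa-1\;\le\;\gamma_E\;\le\;2\kappa^2(1+\varphi_E).$$

**Proof**

The vector $y=P_kx$ minimizes $\|C(\mu)(x-y)\|$ among vectors supported on $E$. Hence

$$A_E^TA(x-y)+\mu^2B_E^TB(x-y)=0. \tag{2.1}$$

We identify $y$ with its part on $E$ where convenient. Note that $\gamma_E\le\|P_k\|$, and that both $\|P_k\|$ and $\|I-P_k\|$ are at most $1+\gamma_E$.

Let $B_Ev=su$ and $B_E^Tu=sv$ with unit vectors $u,v$. Take $x=B^\dagger u$, so that $Bx=u$ and $\|x\|\le\kappa$. Multiplying (2.1) by $v^T$ gives

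$$\mu^2s\,(1-s\,v^Ty)=-v^TA_E^TA(x-y).$$

Thus $\mu^2s\le\mu^2s^2\|y\|+\|x-y\|\le(1+\mu^2s^2)(1+\gamma_E)\kappa$, which is the lower bound.

Now let $x$ be any unit vector and put $y_0=(I+\mu^2B_E^TB_E)^{-1}\mu^2B_E^TBx$. Then $\|y_0\|\le\varphi_E$, and (2.1) becomes

$$(A_E^TA_E+\mu^2B_E^TB_E)(y-y_0)=A_E^TAx+(I-A_E^TA_E)y_0 .$$

The matrix on the left has no eigenvalue below $\kappa^{-2}$. Therefore $\|y\|\le\varphi_E+\kappa^2(1+\varphi_E)$. □

The function that defines $\varphi_E$ is within a factor 2 of $\min\{1/s,\mu^2s\}$. Roughly speaking, an ordering has growth at most $\tau$ when no leading column block of $B\Pi$ has a singular value between $\tau/\mu^2$ and $1/\tau$.

## 3. Difficulties Associated With a Sparse Factor

Our examples have the form

$$B=(T,\ \delta H),\qquad \delta=1/\mu,\qquad \mu\ge\kappa,\qquad \|T^{-1}\|\le\kappa,\qquad\|H\|\le1, \tag{3.1}$$

with $T$ square. We call the unknowns that belong to $T$ *states* and write them as $z_j$. We call the others *controls* and write them as $f_i$. The matrix $G=T^{-1}H$ records the influence of each control on each state. A safe ordering must put a control after all the states that it influences appreciably.

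**Lemma 3.1**

*Suppose $(A,B)$ is $\kappa$-conditioned and (3.1) holds. If $f_i$ precedes $z_j$, then*

$$1+\gamma(\Pi,\mu)\ge\frac{\mu\,|G_{ji}|}{6\kappa^2}.$$

**Proof**

We may assume $G_{ji}\ne0$. Let $E$ consist of the columns up to and including $f_i$, and let $e<p$ be the number of states in $E$. Put $s=\sigma_{e+1}(B_E)$. Since $B_E$ is within $\delta$ of a matrix of rank $e$, we have $s\le\delta$.

Consider a vector $x$ supported on these $e$ states and on $f_i$. Let $z$ be its state part and $\xi$ its control value, and put

$$g=T^{-1}Bx=z+\delta\xi\,Ge_i .$$

The $j$-th component of $z$ is zero, so $|\xi|\le\|g\|/(\delta|G_{ji}|)$. Since $\delta\|G\|\le1$, we also have $\|z\|\le\|g\|+|\xi|$. It follows that

$$\|x\|\le\frac{3\|g\|}{\delta|G_{ji}|}\le\frac{3\kappa\|Bx\|}{\delta|G_{ji}|}.$$

These vectors form a space of dimension $e+1$, so $s\ge\delta|G_{ji}|/(3\kappa)$. As $\mu s\le1$, we get $\varphi_E\ge\mu^2s/2\ge\mu|G_{ji}|/(6\kappa)$. Now apply Theorem 2.2. □

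To count nonzeros we use the fill paths of Rose, Tarjan and Lueker [11]. The following standard genericity argument excludes cancellation.

**Lemma 3.2**

*Given $B$ and $\mu$, there is a diagonal $A\in R^{n\times n}$ with diagonal entries in $[\frac12,1]$ for which the following holds in every ordering. If two columns are joined in the graph of $B^TB$ by a path whose interior vertices precede both, then the corresponding entry of $R$ is nonzero.*

**Proof**

Let the columns be $i$ and $j$, with $i$ first, and let $E$ be the set of columns preceding $i$. Put $M=A^2+\mu^2B^TB$. Then

$$r_{ii}r_{ij}=\det M_{E\cup\{i\},E\cup\{j\}}\,/\det M_{E,E}.$$

The numerator is a polynomial in the quantities $a_{ee}^2$, $e\in E$. Take a shortest path of the stated kind, and let $W$ be its interior. The coefficient of $\prod_{e\in E\setminus W}a_{ee}^2$ is $\pm\det(\mu^2B^TB)_{W\cup\{i\},W\cup\{j\}}$.

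The path has no chords. So this submatrix, written in path order, is triangular with the edges of the path on its diagonal. The polynomial is therefore nonzero. Only finitely many such polynomials occur, and we choose $A$ outside their zero sets. □

**Theorem 3.3**

*Let $n\ge3$, $N=\lfloor n/3\rfloor$ and $\mu\ge\kappa\ge6$. There is a $\kappa$-conditioned pair with $n$ columns and bandwidth 3 for which every ordering satisfies*

$$\operatorname{nnz}(R)\ge\frac N2\,\min\left\{N,\ \frac\kappa6\log\frac{\mu}{6\kappa^2(1+\gamma(\Pi,\mu))}\right\}. \tag{3.2}$$

**Proof**

Put $\rho=1-3/\kappa$. Let $D\in R^{N\times N}$ be lower bidiagonal, with $1$ on the diagonal and $-\rho$ below it. Take

$$B=\frac13\begin{pmatrix}D&0&\delta I\\0&D^T&\delta I\end{pmatrix},$$

append $n-3N$ zero columns, and choose $A$ by Lemma 3.2. Since $\|D\|\le2$ and $\|D^{-1}\|\le\kappa/3$, the pair is $\kappa$-conditioned and (3.1) holds. Call the three groups of unknowns $z$, $z'$ and $f$. In the order $z_1',f_1,z_1,z_2',f_2,z_2,\dots$ the bandwidth is 3.

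For $l\ge0$, the entries of $G$ linking $f_i$ to $z_{i+l}$ and to $z'_{i-l}$ equal $\rho^l\ge e^{-6l/\kappa}$. Let $\Lambda$ be the second term of the minimum in (3.2). We may assume $\Lambda>0$, and we put $L=\min\{N,\lceil\Lambda\rceil\}-1<\Lambda$. By Lemma 3.1, $f_i$ comes after all the states $z_{i+l}$ and $z'_{i-l}$ with $0\le l\le L$.

Suppose $0<|i-j|\le L$ and $f_i$ precedes $f_j$. If $j>i$, then $f_i,z_i,z_{i+1},\dots,z_j,f_j$ is a path in the graph of $B^TB$ whose interior precedes both ends. If $j<i$, the same is true of $f_i,z'_i,z'_{i-1},\dots,z'_j,f_j$. Counting these entries of $R$ together with the diagonal gives

$$\operatorname{nnz}(R)\ge\sum_{l=0}^L(N-l)\ge(L+1)N/2 .\qquad□$$

Taking $\kappa=n$ and noting that $\log(45/6)>2$, we obtain the extreme case.

**Corollary 3.4**

*Let $n\ge6$ be a multiple of 3 and let $\mu\ge n$. There is an $n$-conditioned pair of bandwidth 3 for which every ordering has either $\operatorname{nnz}(R)\ge n^2/18$ or $1+\gamma>\mu/(45n^2)$.*

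If the band is replaced by a tree, the same conflict arises with $\kappa=4$.

**Theorem 3.5**

*Let $N$ be the number of vertices of a complete binary tree, let $n=2N$, and let $\mu\ge4$. There is a 4-conditioned pair for which some ordering has $\operatorname{nnz}(R)\le5n$, while every ordering with $1+\gamma<\mu/(2n^6)$ has $\operatorname{nnz}(R)\ge n^2/8$.*

**Proof**

Let $W$ be the adjacency matrix of the tree, so that $\|W\|\le3$. Take $B=\frac12(I-W/6,\ \delta I)$ and choose $A$ by Lemma 3.2. The pair is 4-conditioned and satisfies (3.1). If the controls come first and the states follow by decreasing depth, then each row of $R$ has at most five nonzeros.

The tree has diameter at most $2\log_2N$, so every entry of $G=\sum_k(W/6)^k$ is at least $N^{-6}$. By Lemma 3.1, the inequality $1+\gamma<\mu/(2n^6)$ forces all states to precede all controls. The states induce a connected subgraph of the graph of $B^TB$, and $f_i$ is adjacent to $z_i$. By Lemma 3.2, the trailing $N\times N$ triangle of $R$ is full. □

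## 4. A Delayed Ordering Procedure

In this section $(A,B)$ is $\kappa$-conditioned and has bandwidth $w\ge1$. Put

$$q=36w\kappa^2,\qquad K=q^{3w+5}.$$

Divide the columns into consecutive blocks of $w$, the last possibly shorter. Let $t(j)$ be the number of the block that contains column $j$. Each row meets at most two blocks, and these are consecutive.

A *basis* is a set $J$ of $p$ columns with $B_J$ nonsingular. Let $J'$ be its complement and put $Z=B_J^{-1}B_{J'}$, with rows indexed by $J$ and columns by $J'$. The null vectors of $B$ are the vectors with $x_J=-Zx_{J'}$.

The plan is to find a basis for which $Z$ decays away from the diagonal, and to delay each column of $J'$ until it is almost dependent on its predecessors. The known decay bounds for inverses of band matrices [3] give a rate that depends on the condition of $B_J$. To match Theorem 3.3 we need a rate of order $1/\kappa$, which is the rate for $B^\dagger$. We begin with $B^\dagger$, using the Chebyshev argument of Demko, Moss and Smith [3].

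**Lemma 4.1**

*Let $Bv=0$, and let $v^{>t}$ be obtained from $v$ by zeroing blocks $1,\dots,t$. Put $h=B^\dagger Bv^{>t}$ and $\alpha=\max_{t(j)=t}|v_j|$. Then for every block $t'$,*

$$\sum_{t(j)=t'}|h_j|\le6w\kappa\,e^{-2|t'-t|/\kappa}\,\alpha .$$

*In particular, $\sum_j|h_j|\le q\alpha/4$.*

**Proof**

Put $y=Bv^{>t}$. An entry of $y$ can be nonzero only if its row meets both block $t$ and block $t+1$. Since $Bv=0$, such an entry is minus the contribution of block $t$ to that row. Hence $\|y\|\le\sqrt w\,\alpha$ and $\|h\|\le\kappa\sqrt w\,\alpha$. Also $B^TBh=B^Ty$ is supported on blocks $t$ and $t+1$.

For $k\ge0$, a scaled Chebyshev polynomial $r$ of degree $k$ satisfies $r(0)=1$ and

$$|r|\le2\left(\frac{\kappa-1}{\kappa+1}\right)^k\le2e^{-2k/\kappa}\quad\text{on }[\kappa^{-2},1].$$

Since $h$ lies in the range of $B^T$, we have $\|r(B^TB)h\|\le2e^{-2k/\kappa}\|h\|$. Since $B^TB$ is block tridiagonal, $h-r(B^TB)h$ vanishes outside blocks $t-k+1,\dots,t+k$.

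For $t'\ne t$, take $k=|t'-t|-1$. Then block $t'$ of $h$ has norm at most $6e^{-2|t'-t|/\kappa}\|h\|$. This bound is trivial for $t'=t$. The first claim now follows from the Cauchy–Schwarz inequality. The second follows from $\sum_{l=-\infty}^{\infty}e^{-2|l|/\kappa}\le1+\kappa\le3\kappa/2$. □

A basis that maximizes $|\det B_J|$ has $|Z_{ij}|\le1$ [8, 6], but this bound gives no decay. We modify the volume by a factor whose logarithm is strictly convex. Put

$$\eta=q^{-3},\qquad \ell=\lceil3w\kappa\log q\rceil .$$

Call a block $S$ a *separator* if its number is a multiple of $2\ell$. Write $r_S=|S\setminus J|$ and define

$$\operatorname{score}(J)=|\det B_J|\prod_{\text{separators }S}\eta^{-r_S(r_S+1)/2}. \tag{4.1}$$

Because of the convexity, removing a separator column from $J$ gains a factor $1/\eta$ more than inserting one loses. This margin will make the null vectors contract at every separator.

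**Theorem 4.2**

*Let $J$ be a basis whose score cannot be more than doubled by exchanging one column. Then*

$$|Z_{ij}|\le2q^{3w+3}\exp\left(-\frac{|t(i)-t(j)|}{8w\kappa}\right)\qquad(i\in J,\ j\in J').$$

**Proof**

Give the columns of a separator $S$ the weight $\omega_j=\eta^{r_S}$, and give all other columns the weight $\omega_j=1$. Thus $\eta^w\le\omega_j\le1$.

Exchanging $i\in J$ for $j\in J'$ multiplies $|\det B_J|$ by $|Z_{ij}|$. It multiplies the product in (4.1) by $\omega_j/(\eta\omega_i)$ if $i$ lies in a separator that does not contain $j$, and by $\omega_j/\omega_i$ otherwise. Therefore

$$|Z_{ij}|\le2\omega_i/\omega_j\quad\text{in all cases}, \tag{4.2}$$

$$|Z_{ij}|\le2\eta\,\omega_i\quad\text{if $i$ is in a separator and $j$ is in none}. \tag{4.3}$$

Fix $j_0\in J'$ and put $t_0=t(j_0)$. Let $v$ be the null vector of $B$ that equals 1 at $j_0$ and vanishes on the rest of $J'$. Then $v_i=-Z_{ij_0}$ for $i\in J$. Define

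$$\nu_t=\max_{t(i)=t}|v_i|/\omega_i .$$

By (4.2), $\nu_t\le2\eta^{-w}=2q^{3w}$ for all $t$.

Let $t\ge t_0$, and take $h$ and $\alpha$ from Lemma 4.1. The vector $v^{>t}-h$ is a null vector, and $v^{>t}$ vanishes on $J'$. Hence

$$v_i=h_i+\sum_{j\in J'}Z_{ij}h_j\qquad(i\in J,\ t(i)>t). \tag{4.4}$$

Let $\sum'$ denote summation over the columns of all separators at distance at least $\ell$ from block $t$. Since $e^{-2\ell/\kappa}\le\eta^{w+1}$, Lemma 4.1 and two geometric series give

$$\sum\nolimits'|h_j|/\omega_j\le6w\kappa\cdot3\eta^{w+1}\cdot\eta^{-w}\alpha\le q\eta\alpha/4. \tag{4.5}$$

We apply (4.4) at two kinds of blocks.

*Suppose block $t\ge t_0$ is a separator*, with weight $\omega$. Then $\alpha=\omega\nu_t$. Columns outside the other separators have $\omega_j\ge\omega$, so they contribute at most $q\nu_t/4$ to $\sum_j|h_j|/\omega_j$. By (4.5), the other separators also contribute at most $q\nu_t/4$. From (4.2) and (4.4),

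$$\nu_{t'}\le2\sum_j|h_j|/\omega_j\le q\,\nu_t\qquad(t'>t). \tag{4.6}$$

*Suppose $t\ge t_0$ is an odd multiple of $\ell$.* Then $\alpha=\nu_t$, and $\sum'$ covers all separators. Take $i$ in the separator $t+\ell$. In (4.4), use (4.2) for the separator columns and (4.3) for the others. This gives

$$\nu_{t+\ell}\le2\sum\nolimits'|h_j|/\omega_j+2\eta\sum_j|h_j|\le q\eta\,\nu_t. \tag{4.7}$$

Together, (4.6) and (4.7) show that $\nu_{t+2\ell}\le q^2\eta\,\nu_t=\nu_t/q$ for every separator $t\ge t_0$.

If $t'\ge t_0+2\ell$, then at least $(t'-t_0)/(2\ell)-2$ such steps fit between $t_0$ and $t'$. One further use of (4.6) gives

$$\nu_{t'}\le2q^{3w+3}\,q^{-(t'-t_0)/(2\ell)}.$$

For $t_0\le t'<t_0+2\ell$, this follows directly from $\nu_{t'}\le2q^{3w}$. Since $\omega_i\le1$ and $\ell\le4w\kappa\log q$, the theorem is proved for $t(i)\ge t_0$. The same argument with left and right interchanged covers $t(i)<t_0$. □

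Such a basis can be found by repeated exchanges. Q-R with column pivoting on $B$ gives a starting basis with $|\det B_J|\ge(\kappa\sqrt n)^{-p}$, and no score exceeds $q^{3wn}$. Hence $O(wn\log q+n\log n)$ doubling exchanges suffice, and the number of arithmetic operations is polynomial in $n$ and $\log\kappa$.

The ordering delays pivots, as is done in multifrontal methods [4], but by an amount fixed in advance:

$$\begin{aligned}&\text{(a) Choose $J$ as in Theorem 4.2 and put } L=\lceil16w\kappa\log\mu\rceil.\\&\text{(b) Give } j\in J\text{ the key }t(j),\text{ and } j\in J'\text{ the key }t(j)+L+\tfrac12.\\&\text{(c) Sort the columns by key.}\end{aligned} \tag{4.8}$$

**Theorem 4.3**

*Let $\mu\ge2$ and let $\Pi$ be given by (4.8). For every weight $\mu'\in[1,\mu]$ we have $\gamma(\Pi,\mu')\le q^{3w+7}$, and $R$ is a band matrix with at most $2w(L+2)\le40w^2\kappa\log\mu$ nonzeros per row.*

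**Proof**

Let $Z_{\rm far}$ be obtained from $Z$ by keeping only the entries with $t(i)>t(j)+L$. These are exactly the entries for which $j$ precedes $i$. Bounding row and column sums by Theorem 4.2, we get

$$\|Z\|\le2q^{3w+3}w(1+16w\kappa)\le K,\qquad\|Z_{\rm far}\|\le Ke^{-L/(8w\kappa)}\le K/\mu^2. \tag{4.9}$$

Also,

$$\|B_J^{-1}\|=\|(B_J^{-1}B)B^\dagger\|\le(1+K)\kappa\le2\kappa K. \tag{4.10}$$

Let $E$ be a leading set of columns. By (4.10), the largest $|E\cap J|$ singular values of $B_E$ are at least $1/(2\kappa K)$. Furthermore,

$$B_{E\setminus J}=B_{E\cap J}\,Z_{E\cap J,\,E\setminus J}+B_{J\setminus E}\,Z_{J\setminus E,\,E\setminus J},$$

and the last factor is a submatrix of $Z_{\rm far}$. So $B_E$ is within $K/\mu^2$ of a matrix of rank $|E\cap J|$, and its remaining singular values are at most $K/\mu^2$. At any weight $\mu'\le\mu$ we therefore have $\varphi_E\le2\kappa K$. Theorem 2.2 gives $\gamma_E\le6\kappa^3K\le q^{3w+7}$.

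Two columns that share a row of $A$ or $B$ have keys differing by at most $L+\frac32$. Keys are multiples of $\frac12$, and each is given to at most $w$ columns. The positions of the two columns thus differ by less than $2w(L+2)$. The Cholesky factor $R$ of $\Pi^TC(\mu')^TC(\mu')\Pi$ inherits this band. □

**Corollary 4.4**

*The bounds (1.2) hold under the assumptions (1.3).*

**Proof**

The upper bound follows from Theorem 4.3 and $\operatorname{nnz}(R)\le n^2$. For the lower bound, (1.3) gives $6\kappa^2(1+\tau)\le q\tau\le\tau^{3/2}\le\mu^{3/4}$. If $\gamma\le\tau$, the second term of the minimum in (3.2) is therefore at least $(\kappa\log\mu)/24$. Finally, $N\ge n/5$. □

## 5. The Computation of $x(\mu)$

Small growth makes the triangular system insensitive, but the factorization must also be computed with care. For the ordering (4.8), the method below suffices. As in Stewart's analysis [13], the point is that each constraint row meets the rows of $A$ only through a pivot of order $\mu$.

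Take the columns in the order (4.8). At each stage, rotate only rows that have a nonzero in the current column.

(a) Triangularize $B_J$ by Givens rotations, applying them to all of $(B,d)$. Call the result $(H,g)$ and index its rows by $J$.

(b) Set $H_{ij}=0$ whenever $j\in J'$ precedes $i\in J$. Form the array $X$ with *heavy* rows $\mu(H,g)$ and *light* rows $(A,b)$.

(c) Process the columns in turn. If $j\in J$, annihilate column $j$ in the unused light rows by rotations with heavy row $j$, which becomes a row of $R$. If $j\in J'$, rotate only among the unused light rows, one of which becomes a row of $R$.

(d) Obtain $\hat x$ by back substitution.

By induction, a row that takes part at column $j$ has no nonzero $2w(L+2)$ or more places beyond $j$. So the computed factor has the band of Theorem 4.3.

**Theorem 5.1**

*Assume the hypotheses of Theorem 4.3, and scale the data so that $\|b\|,\|d\|\le1$. Let steps (a)–(d) be carried out in the standard model of floating point arithmetic, with unit roundoff $\varepsilon$ and no underflow or overflow. There is a fixed polynomial $c$ in $m,n,K$ with the following property. If $c(\varepsilon+\mu^{-2})\le1$, then $\hat x$ solves exactly a problem (1.1) in which each of $A,B,b,d$ has been changed by at most $c(\varepsilon+\mu^{-2})$ in norm.*

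**Proof**

In this proof, $O(\cdot)$ hides polynomials in $m,n,K$ that do not depend on $\mu$. Note that $\kappa\le K$. By enlarging $c$, we may make any of the terms $O(\varepsilon+\mu^{-2})$ below as small as required.

We use two standard facts [7, Chapters 8 and 19]. Applying a computed rotation to a pair of rows $Y$ gives $GY$ plus an error bounded entrywise by $O(\varepsilon)|G||Y|$, where $G$ is the exact rotation for $Y$. Back substitution is exact for a matrix whose entries have relative errors $O(\varepsilon)$.

After step (a), $(H,g)=V^T((B,d)+O(\varepsilon))$ with $V$ orthogonal and $H_J$ upper triangular. Hence $H_{J'}=H_JZ+O(\varepsilon)$. If $j$ precedes $i$, then $(H_JZ)_{ij}$ involves only entries of $Z_{\rm far}$. By (4.9), step (b) amounts to a further change of $O(\varepsilon+\mu^{-2})$ in $(B,d)$. We absorb into $(H,g)$ the error of multiplying by $\mu$. By (4.10), every leading block $H_{11}$ of $H_J$ satisfies $\|H_{11}^{-1}\|\le4\kappa K$.

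During step (c), write the computed array as $U(X+\Delta)$, where $U$ is the product of the exact rotations so far. We show by induction that $\Delta$ is $O(\varepsilon\mu)$ in the heavy rows and $O(\varepsilon)$ in the light rows. The induction uses only the weaker consequence that these two parts of $\Delta$ have norms at most $\mu/(8\kappa K)$ and $1$. The hidden constants therefore do not compound.

Consider a current light row. For some $k\ge0$, it vanishes in the first $k$ columns of $J$ and is a combination of the first $k$ heavy rows and the light rows of $X+\Delta$. Let the coefficient vectors be $y_1$ and $y_2$, so that $\|y_1\|^2+\|y_2\|^2=1$. Restricting to those $k$ columns gives

$$y_1^T(\mu H_{11}+\Delta_{11})=-y_2^T(A_1+\Delta_{21}),$$

where $A_1$, $\Delta_{11}$ and $\Delta_{21}$ are the corresponding submatrices. Hence $\|y_1\|\le16\kappa K/\mu$, and the light row has norm $O(1)$. Every heavy row has norm $O(\mu)$.

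The pivot of a heavy row starts with modulus at least $\mu/(4\kappa K)$. A rotation can decrease it only by a factor $1-O(\varepsilon)$. So every rotation between a heavy row and a light row has sine $O(1/\mu)$, and two things follow:

- The error committed in any rotation is $O(\varepsilon\mu)$ in a heavy row and $O(\varepsilon)$ in a light row.
- As there are at most $mn$ rotations, the blocks of $U$ that couple heavy and light rows are $O(1/\mu)$.

Multiplying each error by $U^T$ thus preserves its two orders of magnitude. Summing over the rotations completes the induction.

The perturbed matrix has full column rank, so step (c) finds a nonzero pivot in every column. The error in step (d) is again $O(\varepsilon\mu)$ in heavy rows and $O(\varepsilon)$ in light rows, and it is absorbed into $\Delta$ in the same way. Multiplying the heavy rows by $V$ gives the stated problem. □

## 6. Conclusions

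For band problems in the range (1.3), the conflict between sparsity and safety has a definite size: in the worst case, and for fixed $w$, a safe ordering needs on the order of $\min\{n,\kappa\log\mu\}$ nonzeros per row of $R$. The lower bounds apply to every rule for choosing a column permutation. They concern the exact triangular factor, and they do not cover methods that use refinement, extra precision or other column transformations. The following questions remain.

(i) Can the growth bound $(36w\kappa^2)^{3w+7}$ be replaced by a polynomial in $w$ and $\kappa$? What is the correct power of $w$ in (1.2)?

(ii) How does $F$ behave as $\tau$ approaches $\mu$? Our lower bound then weakens like $\log(\mu/\tau)$, while our upper bound does not improve.

(iii) Theorem 3.5 shows that the upper bound fails for trees. What holds for two- and three-dimensional grids?

(iv) Do the lower bounds persist when small entries of $R$ may be discarded?
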